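# Lossless Differentially Private Sampling with Applications to Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private generative model is usually judged by how well it estimates the data distribution. Its users, however, receive a synthetic dataset and want to analyze it as if it were real. We determine how many records can be released under $(\alpha,\beta)$-differential privacy if their joint law must be close in total variation to that of a real sample.

For densities on $[0,1]^d$ with an $s$-Hölder logarithm, the minimax error for generating $m\le(1-\eta)n$ records from $n$ is $\sqrt m\,\min\{n\alpha,n^2\alpha^2/m\}^{-s/d}$, capped at one and up to logarithmic factors. For fixed $\alpha$, a synthetic dataset of the *full size* $n$ can be asymptotically indistinguishable from a real one if and only if $s>d/2$. One private release is then asymptotically equivalent to the raw data in Le Cam's sense. We find the privacy budget at which this equivalence ends, up to logarithmic factors, and its exponent has an elbow at $s=d$.

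We also obtain the minimax sampling rate for sub-Gaussian distributions with Hölder scores. Finally, when $s>d/4$, every generator that draws independently from a fitted model is polynomially suboptimal, even without privacy. A private diffusion model attains the best exponent available to such generators.

## 1 Introduction

### 1.1 Generative models and synthetic data

Score-based generative models learn the score $\nabla\log\rho$ of a data distribution, or of its noisy versions, and use it to produce new records. When the data are sensitive, these records often stand in for the original sample. An analyst runs estimators, tests and confidence procedures on them. This substitution is valid for all analyses at once exactly when the joint law of the synthetic records is close in total variation to the law of a real sample.

### 1.2 Privacy considerations

Gao, Hung, Wu and Yu (2026) determine the minimax rate of differentially private (DP) score estimation for sub-Gaussian distributions with $\gamma$-Hölder scores. They combine their score estimate with a private histogram to build a diffusion model. With $s=1+\gamma$, its total variation error is $n^{-s/(2s+d)}+(n\alpha)^{-s/(s+d)}$ up to logarithms, which is optimal for estimating $\rho$. Their experiments suggest that protecting generated outputs may be cheaper than protecting the estimate, and they leave this open.

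Estimation guarantees certify only short synthetic datasets. A fixed model with squared Hellinger error $n^{-2s/(2s+d)}$ can be told apart from the truth after about $n^{2s/(2s+d)}$ draws. We therefore ask:

> *How many synthetic records can be released privately before they can be distinguished from real ones? Can it be all $n$? Can a diffusion model produce them?*

### 1.3 Our contributions

**Lossless private sampling.** For $s>d/2$, we construct a pure DP sampler whose $n$ outputs are asymptotically indistinguishable from $n$ real records. Up to logarithms, this is possible exactly when $\alpha\gg n^{-\kappa}$, where
$$\kappa=\min\Big\{\frac{2s-d}{4s},\ \frac{4s-d}{8s+4d}\Big\}.\tag{1}$$
It is impossible for $s\le d/2$ (Theorem 2). The curator only adds Laplace noise to local moments. A decoder then cancels the effect of that noise on the law of the output.

**Minimax rates.** We give matching upper and lower bounds, up to logarithms, jointly in $n$, $m$ and $\alpha$. They cover every smoothness on the cube (Theorem 1) and the class of Gao et al. (Theorem 3). In the latter class, one output has error $(n\alpha)^{-\min\{1,s/d\}}$. Outputs are thus polynomially cheaper than estimates.

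**Application to diffusion models.** We determine the price of drawing records independently from a trained model (Theorems 4 and 5). The table gives the number of indistinguishable records on the cube, for fixed $\alpha$ and up to logarithms.

| Method | Number of records |
|---|---|
| Guarantee from optimal Hellinger estimation | $n^{2s/(2s+d)}$ |
| Best private diffusion model | $n^{\min\{2s/d,\ 4s/(4s+d)\}}$ |
| Best private sampler | $n^{\min\{2s/d,\ 1\}}$ |

### 1.4 Other related works

**Private sampling.** Raskhodnikova et al. (2021) introduced the single-output problem. Ghazi et al. (2023) treated Gaussians, and Cheu and Nayak (2025) formulated the joint problem that we study. Zare Moayedi et al. (2026) generate $m$ Gaussian records from $\widetilde O(m+d\sqrt m/\alpha)$ inputs. Afzali et al. (2026) give a sampler for every learnable class. For Hölder densities, their bound yields about $(n\alpha)^{s/(2s+d)}$ records.

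**Privacy without asymptotic loss.** Smith (2011) privatizes a given asymptotically normal estimator without changing its limit. Awan and Cai (2025) construct efficient synthetic data in parametric models. Our equivalence concerns a whole nonparametric experiment. For $d=1$, its smoothness threshold agrees with the one for equivalence to Gaussian white noise (Nussbaum, 1996; Brown and Zhang, 1998).

**Borrowed ideas.** Resampling and thinning given a sufficient statistic are classical; see Barber and Janson (2022) and Dharamshi et al. (2025). The differential operator that inverts Laplace noise is also classical, and Calmon et al. (2025) use it to debias private statistics. We apply it to a sampling kernel and prove that the result is almost a probability kernel. Our insertion lemma and the use of Bayes risk in one lower bound come from sample amplification (Axelrod et al., 2024). Another lower bound adapts the score attack of Cai, Wang and Zhang (2023).

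### 1.5 Organization

Section 2 gives background. Section 3 describes the sampler and its minimax risk. Section 4 treats diffusion models, and Section 5 discusses limitations. All proofs are in the appendices.

### 1.6 Notation

Throughout, $0<\alpha\le1$ and $n$ is sufficiently large. Constants $c,C>0$ depend only on the parameters of the class, and on $\eta$ where it appears. The symbols $\widetilde O$ and $\widetilde\Theta$ hide such constants and powers of $\log n$.

We write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and subadditive over products, and $\mathrm{TV}\le\mathsf H$.

## 2 Preliminaries

### 2.1 Diffusion models

A denoising diffusion probabilistic model (DDPM) discretizes the time reversal of an Ornstein–Uhlenbeck process. Let $q$ be a density on $[0,1]^d$, and let $q_\tau$ be its evolution at time $\tau<1$. Run the DDPM with the exact scores, horizon $H\ge1$ and step parameter $\delta_0<1$. It takes $O(\delta_0^{-1}(H+\log(1/\tau)))$ steps, and its output law $\hat q$ satisfies
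$$\mathrm{KL}(q_\tau\|\hat q)\le C\big(\delta_0(H+\log(1/\tau))+e^{-2H}\big).\tag{2}$$
This is the bound of Benton et al. (2024), with the grid used by Gao et al. (2026).

### 2.2 Differential privacy

A mechanism $\mathcal M$ is $(\alpha,\beta)$-DP if $\mathbb P(\mathcal M(x)\in E)\le e^\alpha\mathbb P(\mathcal M(x')\in E)+\beta$ for all events $E$ and all datasets $x,x'$ that differ in one record.

We use post-processing, the Laplace mechanism and two further standard facts. First, for datasets that differ in $r$ records, the inequality holds with parameters $(r\alpha,re^{r\alpha}\beta)$. Second, running an $(\alpha',0)$-DP mechanism with $\alpha'\le1$ on a random subset of $n'$ records is $(2\alpha'n'/n,0)$-DP (Balle et al., 2018).

### 2.3 Poisson processes and local moments

Let $\Pi_\Lambda$ be the law of the Poisson process with intensity $\Lambda$. With respect to the measure $dy=\sum_{j\ge0}\frac1{j!}dy_1\cdots dy_j$ on finite configurations, it has density $\pi_\Lambda(y)=e^{-\int\Lambda}\prod_i\Lambda(y_i)$.

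To *extract* $m$ records from a configuration is to draw $m$ of its points without replacement. If there are too few points, we return a fixed output. Extraction from $\Pi_{\nu\rho}$ gives $\rho^{\otimes m}$, up to error $\mathbb P(\mathrm{Poisson}(\nu)<m)$.

Let $Q=[0,1]^d$. Let $\phi=(\phi_0,\dots,\phi_{p-1})$ list the monomials of degree less than $s$, with $\phi_0=1$. Define
$$\mu=\int_Q\phi,\qquad e_\theta=e^{\langle\theta,\phi\rangle},\qquad T(y)=\sum_i\phi(y_i)\in\mathbb G=\mathbb Z\times\mathbb R^{p-1}.$$
The coordinate $t_0$ of $t\in\mathbb G$ is the count. The statistic $T$ is sufficient for the family $\{\Pi_{\lambda e_\theta}\}$. We identify every cubic cell with $Q$ by translation and scaling. For $1<s\le2$, the densities that are proportional to some $e_\theta$ on each cell are the score-refined histograms of Gao et al.

## 3 Differentially private sampling

### 3.1 Problem setup

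The *error* of a sampler $\mathcal M$ with $m$ outputs over a class $\mathcal C$ is
$$\sup_{\rho\in\mathcal C}\mathrm{TV}\big(\mathrm{Law}(\mathcal M(X)),\rho^{\otimes m}\big),\qquad X\sim\rho^{\otimes n}.$$
The law includes the randomness of both the data and the mechanism. Let $\mathsf S_{n,m}(\mathcal C)$ be the infimum of the error over $(\alpha,\beta)$-DP samplers. We consider two classes.

- $\mathcal F=\mathcal F_{s,L}$, for $s,L>0$, consists of the densities on $[0,1]^d$ with $\|\log\rho\|_{C^s}\le L$. The norm bounds all derivatives of order less than $s$, and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$.
- $\mathcal P=\mathcal P_{\xi,L,\gamma,M}$ is the class of Gao et al. It consists of the positive $C^1$ densities on $\mathbb R^d$ that are $\xi$-sub-Gaussian, have mean of norm at most $M$, and satisfy $|\nabla\log\rho(x)-\nabla\log\rho(y)|\le L|x-y|^\gamma$ for $|x-y|\le1$. Here $0<\gamma\le1$ and $\xi^2L>2$, and we put $s=1+\gamma$.

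In both classes, $\log\rho$ is within $Ch^s$ of a polynomial of degree less than $s$ on every cube of small side $h$.

### 3.2 DP sampler based on noisy local moments

The parameters are a mean sample size $\nu$, a number of rounds $R$, and nested cubic partitions with sides $h_1\le\dots\le h_R$, where $h_{j+1}\in\{h_j,2h_j\}$. Let $T^j$ collect the statistics $T$ of all cells in partition $j$. By nesting, $T^{j+1}$ is a linear function of $T^j$.

**Step I: Private release.** Draw $N\sim\mathrm{Poisson}(\nu)$, and let $X$ consist of the first $\min\{N,n\}$ records. Release
$$Z^j=T^j(X)+\zeta^j,\qquad j=1,\dots,R.$$
The noise coordinates are independent, with density proportional to $e^{-|x|/b}$. They take values in $\mathbb Z$ for counts and in $\mathbb R$ otherwise. The $\ell_1$ sensitivity is at most $2pR$, so any $b\ge2pR/\alpha$ gives $(\alpha,0)$-DP. We use equality unless stated otherwise. The remaining steps are post-processing.

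**Step II: An ideal half-sample.** Consider one cell. Let $X^*$ be drawn from the conditional law of $\Pi_1$ given $T=T(X)$. Let $Y^*$ keep each point of $X^*$ with probability $1/2$. If $X\sim\Pi_{\lambda e_\theta}$, sufficiency shows that $Y^*$ and $X^*\setminus Y^*$ are independent, each with law $\Pi_{\lambda e_\theta/2}$.

Put $t_*=\lceil(3p+1)s\rceil$. On $\{t_0\ge t_*\}$, the image of $dy$ under $T$ has a density $F$ that is $C^{2p}$ in the continuous coordinates (Lemma A.1). Set $F=0$ elsewhere. On the event that at least $t_*$ points are discarded, the conditional density of $Y^*$ given $T(X)=t$ is
$$W(y\mid t)=2^{-t_0}\,\frac{F(t-T(y))}{F(t)}.\tag{3}$$
We set $W=0$ when $F(t)=0$.

**Step III: Cancelling the noise.** Let $\Delta$ be the centered second difference in $t_0$, and let $b_0=(2\sinh(1/(2b)))^{-1}\le b$. Define
$$\mathsf D=(1-b_0^2\Delta)\prod_{i=1}^{p-1}(1-b^2\partial_i^2).$$
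The Fourier multiplier of $\mathsf D$ is the reciprocal of the characteristic function of the noise $\zeta$ in one cell. Hence
$$\mathbb E\,\mathsf Dv(t+\zeta)=v(t)\tag{4}$$
for every compactly supported $v$ on $\mathbb G$ that is $C^{2p}$ in the continuous coordinates.

Given a noisy statistic $z$, the decoder samples from
$$K(dy\mid z)\ \propto\ \big[\mathsf DW(y\mid z)\big]_+\,dy,$$
where $\mathsf D$ acts on $z$. If this expression is undefined, it returns the empty configuration. Informally, the decoder uses less randomness than ordinary thinning, and the privacy noise supplies the rest.

**Step IV: Decoding the remainder.** For $j=1,\dots,R$, obtain $Y_j$ by applying $K$ independently in each cell to
$$Z^j-T^j(Y_1\cup\dots\cup Y_{j-1}).$$
Extract the output from $Y=Y_1\cup\dots\cup Y_R$. Each round produces half of the points still missing. Later rounds can use coarser cells because they contribute fewer points.

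**Remark.** For typical $z$, the proof of Lemma A.2 bounds the density of $K(\cdot\mid z)$ by a constant times that of a fitted Poisson process. Rejection sampling therefore needs $O(1)$ proposals per cell. Evaluating $F$ requires a Fourier integral of fixed dimension, and for $1<s\le2$ it reduces to cardinal B-splines. Numerical errors in the decoder cannot affect privacy.

### 3.3 DP minimax risk

All upper bounds below are attained under pure DP. **All lower bounds in this section assume $\beta\le c/n$.** Such a condition is needed, since returning one random record is $(0,1/n)$-DP and has no error.

**Theorem 1.** *Fix $\eta\in(0,1)$ and put $J=\min\{n\alpha,n^2\alpha^2/m\}$. For $1\le m\le(1-\eta)n$,*
$$c\min\{1,\sqrt m\,J^{-s/d}\}\ \le\ \mathsf S_{n,m}(\mathcal F)\ \le\ C(\log n)^{1+s/d}\sqrt m\,J^{-s/d}.$$
*The lower bound holds for every $m\ge1$.*

The proof is in Appendices B.1 and B.2. Our main result concerns $m=n$, where no records can be sacrificed to absorb the noise.

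**Theorem 2.** *Let $\kappa$ be as in (1), and put $k_*=n^{d/(2s+d)}$.*

*(i) If $s>d/2$, then*
$$\mathsf S_{n,n}(\mathcal F)=\widetilde O\Big(\frac{\sqrt n}{(n\alpha^2)^{s/d}}+\frac{k_*^{3/2}}{n\alpha^2}+k_*^{1/2-s/d}\Big).$$
*In particular, $\mathsf S_{n,n}(\mathcal F)\to0$ whenever $\alpha\ge n^{-\kappa}(\log n)^C$.*

*(ii) If $s\le d/2$, or if $\alpha\le cn^{-\kappa}$, then $\mathsf S_{n,n}(\mathcal F)\ge c$.*

The proof is in Appendix B.3.

Under the conditions for convergence in (i), the release and the raw sample can each be simulated from the other with vanishing error. This is asymptotic equivalence in Le Cam's sense. Every procedure then has asymptotically the same law on the synthetic data as on real data, uniformly over $\mathcal F$. Score estimators keep their rates in probability, including the constants. Confidence bands keep their coverage, and tests keep their size and power. The curator need not know which procedures will be run.

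Under (ii), no private release is equivalent to the raw sample, because post-processing such a release would give an accurate sampler.

For distributions on $\mathbb R^d$, the tails contribute two further terms.

**Theorem 3.** *For $1\le m\le n$, $n\alpha\ge1$ and $s=1+\gamma$,*
$$\mathsf S_{n,m}(\mathcal P)=\widetilde\Theta\Big(\min\Big\{1,\ \frac{\sqrt m}{(n\alpha)^{s/d}}+\Big(\frac m{n\alpha}\Big)^{s/d}+\frac m{n\alpha}\Big\}\Big).$$

The proof is in Appendix B.4. Up to logarithms, the number of indistinguishable records in this class is $(n\alpha)^{\min\{1,2s/d\}}$. It is nearly linear in $n\alpha$ exactly when $d\le2+2\gamma$.

## 4 Application to diffusion models

Call a sampler *model-based* if it computes a distribution $\hat\rho$ from the data, possibly using randomness, and returns $m$ conditionally independent draws from $\hat\rho$. Independent runs of a trained diffusion model have this form.

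**Theorem 4.** *Let $k$ be the $d$-th power of an integer, with $C\le k\le cn\alpha/\log n$. There is a DDPM with $(\alpha,0)$-DP scores and polynomially many steps such that, for every $m\le n$, its $m$ independent outputs have error*
$$\widetilde O\Big(\sqrt m\,k^{-s/d}+\frac{m\sqrt k}{n}+\frac{mk^{3/2}}{(n\alpha)^2}\Big)$$
*over $\mathcal F$.*

**Theorem 5.** *Let $s>d/4$ and $m\ge n^{4s/(4s+d)}\log^2n$. Every model-based sampler, private or not, has error at least $1/100$ over $\mathcal F$.*

Both proofs are in Appendix C.

For fixed $\alpha$, take $k$ a polylogarithmic factor above $m^{d/(2s)}$ in Theorem 4. This gives the middle row of the table in Section 1.3, and Theorems 1 and 5 show that the exponent is optimal.

Private diffusion models thus attain the optimal exponent when $s\le d/4$, and fall short of it otherwise. All draws from a fitted model share its estimation error, so their counts in small cells fluctuate too much. The decoder of Section 3 avoids this by generating the records jointly.

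## 5 Discussion

For smooth densities bounded away from zero, privacy can be asymptotically free for every statistical purpose at once. Theorem 2 identifies the smoothness and the budget that this requires.

Our bounds leave logarithmic gaps. At $m=n$, we determine when the error vanishes, but not its exact rate of decay. The samplers use the parameters of the class, and we have not analyzed their implementation in finite precision. Theorem 5 also raises the question of whether coupled reverse diffusions can match the optimal sampler.

## Appendix A. Technical lemmas

Lemmas A.1–A.3 concern one cell, and their constants depend only on $(d,s)$. We use Bernstein's inequality in the following form: if $\int\Lambda\le C\lambda$ and $0\le x\le\lambda$, then $\Pi_\Lambda(|T-\mathbb ET|>x)\le Ce^{-cx^2/\lambda}$.

The map $\theta\mapsto\int\phi e_\theta$ is the gradient of a function with positive definite Hessian. Fix $\delta\le1/10$ so small that this map has a Lipschitz inverse $\Theta$ on the ball $B(\mu,5\delta)$, with $|\Theta|\le1/4$.

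Let $\mathcal W$ consist of the functions on $Q$ that, on each of the $2^d$ subcubes of side $1/2$, equal some $e_\theta$ with $|\theta|\le1$.

**Lemma A.1 (Local limit bounds).** *Let $g,g'\in\mathcal W$. Under $\Pi_{\lambda g}$, the part of the law of $T$ on $\{t_0\ge t_*\}$ has a density $f_{\lambda g}$ on $\mathbb G$, which extends to a $C^{2p}$ function on $\mathbb R^p$. For $\lambda\ge C$:*

*(a) $|\partial^af_{\lambda g}|\le C\lambda^{-(p+|a|)/2}$ for every multi-index with $|a|\le2p$;*

*(b) $f_{\lambda g}(t)\ge c\lambda^{-p/2}$ whenever $|t-\lambda\int\phi g|\le2$;*

*(c) $\|f_{\lambda g}-f_{\lambda g'}\|_\infty\le C\lambda^{-p/2}\big(\|g-g'\|_\infty+\sqrt\lambda\,|\int\phi(g-g')|+e^{-c\lambda}\big)$.*

*Proof.* For $\omega=(\omega_0,\omega')\in\Omega=[-\pi,\pi]\times\mathbb R^{p-1}$, put $\hat g(\omega)=\int e^{i\langle\omega,\phi\rangle}g$. The measure in question has Fourier transform
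$$\Phi(\omega)=e^{-\lambda\hat g(0)}\sum_{j\ge t_*}\frac{(\lambda\hat g(\omega))^j}{j!}.$$

We use van der Corput's estimate (Stein and Wainger, 2001, Proposition 2.1). If $P$ is a real polynomial of degree at most $k$ whose nonconstant coefficients have absolute sum $\|P\|$, then $|\int_Ue^{iP}\varphi|\le C\|P\|^{-1/k}\|\varphi\|_{C^1}$ for every convex subset $U$ of the unit ball.

Applying this on each subcube gives $|\hat g(\omega)|\le C|\omega'|^{-1/s}\le\hat g(0)/2$ for $|\omega'|\ge A$, where $A$ is a large constant. In this region,
$$|\Phi(\omega)|\le(\lambda|\hat g(\omega)|)^{t_*}e^{-\lambda\hat g(0)/2}\le Ce^{-c\lambda}|\omega|^{-3p-1}.$$

For $|\omega'|\le A$, we have $\Phi(\omega)=e^{\lambda(\hat g(\omega)-\hat g(0))}+O(e^{-c\lambda})$ and
$$\mathrm{Re}\,(\hat g(0)-\hat g(\omega))\ge c\int(1-\cos\langle\omega,\phi\rangle)\ge c|\omega|^2.$$
The last step holds because the integral is continuous, vanishes in $\Omega$ only at $0$, and has a positive definite Hessian there.

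Define $f_{\lambda g}(t)=(2\pi)^{-p}\int_\Omega e^{-i\langle\omega,t\rangle}\Phi(\omega)\,d\omega$ for all $t\in\mathbb R^p$. This function is real and restricts to the density on $\mathbb G$. The bounds above give (a).

Substituting $\omega=v/\sqrt\lambda$ and using the same bounds shows that
$$\lambda^{p/2}f_{\lambda g}\Big(\lambda\int\phi g\Big)-\det\Big(2\pi\int\phi\phi^\top g\Big)^{-1/2}\longrightarrow0$$
uniformly over $\mathcal W$ as $\lambda\to\infty$. Together with (a), this proves (b).

For (c), the exponents for $g$ and $g'$ differ by at most $\lambda|\omega|\,|\int\phi(g-g')|+C\lambda|\omega|^2\|g-g'\|_\infty$. For $|\omega'|\le A$, both have real part at most $-c\lambda|\omega|^2$. Integrating over $\omega$ proves the claim. ∎

In this notation, $F=e\cdot f_1$. On $\mathbb G$, a change of measure gives
$$f_{\lambda ge_\tau}(t)=\exp\Big(\langle\tau,t\rangle-\lambda\int(e_\tau-1)g\Big)f_{\lambda g}(t).\tag{5}$$
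Likewise, for every $\lambda$ and $\theta$,
$$W(y\mid t)=\pi_{\lambda e_\theta/2}(y)\,\frac{f_{\lambda e_\theta/2}(t-T(y))}{f_{\lambda e_\theta}(t)}.\tag{6}$$
This verifies the interpretation of (3). In particular,
$$\int W(y\mid t)\,dy=\varpi(t_0):=\mathbb P(\mathrm{Bin}(t_0,1/2)\ge t_*).$$
By continuity, this identity holds at every $t$ with $F(t)>0$.

**Lemma A.2 (Noise cancellation).** *Let $b\ge1$, $\lambda>0$ and $t\in\mathbb G$ satisfy $|t/\lambda-\mu|\le\delta$. Then the measures $\mathbb EK(dy\mid t+\zeta)$ and $W(y\mid t)\,dy$ differ by at most $Ce^{-c\lambda/b^2}$ in total variation norm.*

*Proof.* Both measures have mass at most one, so we may assume $\lambda\ge C_0b^2$ for a large constant $C_0$.

Fix $z\in\mathbb G$ with $|z/\lambda-\mu|\le4\delta$. Put $\theta=\Theta(z/\lambda)$, $\pi=\pi_{\lambda e_\theta/2}$ and $B=B(z,2)$. A second difference is an average of second derivatives. Thus every $v\in C^{2p}(B)$ satisfies
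$$|\mathsf Dv(z)-v(z)|\le C\max_{1\le|a|\le2p}b^{|a|}\sup_B|\partial^av|.\tag{7}$$

*Size and mass.* By Lemma A.1(a,b), formula (6) extends $W(y\mid\cdot)$ to $B$, with $|\partial^aW|\le C\lambda^{-|a|/2}\pi(y)$. Hence
$$|\mathsf DW(y\mid z)|\le C\pi(y).\tag{8}$$
We may also differentiate under the integral over $y$. This gives
$$\int\mathsf DW(y\mid z)\,dy=(1-b_0^2\Delta)\varpi(z_0)=1+O(e^{-c\lambda}).$$

*Sign.* Suppose that $u=T(y)$ satisfies $|u-z/2|\le c_1\lambda/b$, for a small constant $c_1$. Put $\theta'=\Theta(2(z-u)/\lambda)$, so that $|\theta'-\theta|\le Cc_1/b$. By (5) and (6), $W(y\mid\cdot)$ agrees on $\mathbb G\cap B$ with a positive multiple of
$$v(x)=e^{\langle\theta-\theta',x-z\rangle}\,\frac{f_{\lambda e_{\theta'}/2}(x-u)}{f_{\lambda e_\theta}(x)}.$$
At $x=z$, both densities are evaluated at their means. Lemma A.1 gives $v(z)\ge c$ and $\sup_B|\partial^av|\le C(c_1/b+\lambda^{-1/2})^{|a|}$. By (7),
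$$\mathsf Dv(z)\ge c-C(c_1+C_0^{-1/2})>0$$
for suitable $c_1$ and $C_0$.

Under $\pi$, the statistic $T(y)$ has mean $z/2$. By Bernstein's inequality and (8), the negative part of $\mathsf DW(\cdot\mid z)$ therefore has mass at most $Ce^{-c\lambda/b^2}$. Consequently, $K(dy\mid z)$ and $\mathsf DW(y\mid z)\,dy$ differ by at most $Ce^{-c\lambda/b^2}$.

*Averaging.* Let $\chi(x)=\chi_0(x/\lambda)$, where $\chi_0$ is smooth, equals one on $B(\mu,5\delta/2)$ and is supported in $B(\mu,3\delta)$. By (4),
$$W(y\mid t)=\mathbb E\,\mathsf D(\chi W)(y\mid t+\zeta).$$
The argument for (8) gives $\int|\mathsf D(\chi W)(y\mid z)|\,dy\le C$ for every $z$. When $|\zeta|\le\delta\lambda$, we have $\mathsf D(\chi W)=\mathsf DW$ at $t+\zeta$, and the preceding comparison applies. The complementary event has probability at most $Ce^{-c\lambda/b}$. ∎

Fix a sufficiently small constant $\delta_1$. Call a probability density $g$ on $Q$ *$\epsilon$-regular* if $\|g-1\|_\infty\le\delta_1$ and $\log g$ is uniformly within $\epsilon$ of a polynomial of degree less than $s$. Its *moment projection* is the probability density $g^*=e_{\Theta(\int\phi g)}$.

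**Lemma A.3.** *Let $g$ be $\epsilon$-regular, $\lambda\ge1$ and $X\sim\Pi_{\lambda g}$. Let $Y\sim K(\cdot\mid T(X)+\zeta)$, and let $X^*,Y^*$ be as in Step II.*

*(a) $\|\log g-\log g^*\|_\infty\le C\epsilon$.*

*(b) The laws of $(T(X),Y)$ and $(T(X),Y^*)$ are within $Ce^{-c\lambda/b^2}$ in total variation.*

*(c) Let $\Gamma_q$ be the law obtained by keeping each point of $X^*$ with probability $q$. Then*
$$\mathsf H^2(\Gamma_q,\Pi_{q\lambda g})\le C\epsilon^2\lambda\min\{1,q\lambda\},\qquad\mathrm{TV}(\Gamma_q,\Pi_{q\lambda g})\le C\epsilon q\lambda^{3/2}.$$

*(d) Suppose that $\log g$ is a polynomial of degree less than $s$ on each subcube of side $1/2$. For $1\le\ell\le c\lambda$, the laws of $T$ under $\Pi_{\lambda g}$ and $\Pi_{\lambda g^*}$ satisfy $\mathsf H^2\le C(\epsilon^2\ell^2+e^{-\ell})$.*

*Proof.* (a) Both logarithms are $O(\delta_1)$, so we may assume $\epsilon\le\delta_1$. The approximating polynomial $\langle\theta,\phi\rangle$ then has $|\theta|\le C\delta_1$, and $|\int\phi(g-e_\theta)|\le C\epsilon$. Now use the Lipschitz property of $\Theta$.

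(b) Except with probability $Ce^{-c\lambda}$, we have $|T(X)/\lambda-\mu|\le\delta$. Apply Lemma A.2, and note that $1-\varpi(t_0)\le Ce^{-c\lambda}$ on this event.

(c) Condition on the count $N$, and order the points at random. Resampling preserves $(g^*)^{\otimes N}$. By data processing and the triangle inequality,
$$\mathsf H\big(\mathrm{Law}(X^*\mid N),g^{\otimes N}\big)\le2\mathsf H\big(g^{\otimes N},(g^*)^{\otimes N}\big)\le C\epsilon\sqrt N.$$
Condition also on the set of retained indices. There is no error when this set is empty, and it is nonempty with probability at most $\min\{1,qN\}$. Both bounds follow from convexity and the moments of $N\sim\mathrm{Poisson}(\lambda)$.

(d) We may assume $\epsilon\ell\le1$. The two laws have the same mean. Each gives probability at least $1-Ce^{-\ell}$ to the points $t$ within $C\sqrt{\lambda\ell}$ of that mean.

For such $t$, put $\tau=\Theta(t/\lambda)-\Theta(\int\phi g)$. Then $|\tau|\le C\sqrt{\ell/\lambda}$, and both $ge_\tau$ and $g^*e_\tau$ lie in $\mathcal W$. By (5),
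$$\frac{f_{\lambda g}(t)}{f_{\lambda g^*}(t)}=\exp\Big(\lambda\int(e_\tau-1)(g-g^*)\Big)\,\frac{f_{\lambda ge_\tau}(t)}{f_{\lambda g^*e_\tau}(t)}.$$
Since $\int\phi(g-g^*)=0$, the exponent is $O(\lambda|\tau|^2\epsilon)=O(\ell\epsilon)$. For the same reason, $|\int\phi e_\tau(g-g^*)|\le C|\tau|\epsilon$. By Lemma A.1(b,c), the last ratio is $1+O(\epsilon\sqrt\ell+e^{-c\lambda})$. The likelihood ratio is thus $1+O(\epsilon\ell+e^{-c\lambda})$ at all these points, which proves the claim. ∎

**Lemma A.4 (Insertion; cf. Axelrod et al., 2024).** *Insert $r$ independent draws from $\tilde\rho$ at uniformly random positions in a sample of size $j$ from $\rho$. The result is within $r\sqrt{\chi^2(\tilde\rho\|\rho)/j}$ of $\rho^{\otimes(j+r)}$ in total variation.*

*Proof.* After one insertion, the likelihood ratio is $(j+1)^{-1}\sum_i\tilde\rho(x_i)/\rho(x_i)$. Its variance is $\chi^2(\tilde\rho\|\rho)/(j+1)$. Iterate, using the triangle inequality and data processing. ∎

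## Appendix B. Proofs for differentially private sampling

From now on, $\ell=A\log n$ for a large constant $A$. We call an error *negligible* if it is $O(n^2e^{-\ell/2})$. We choose $A$ so that such errors are $O(n^{-1-s/d})$, which is below every upper bound that we claim. Truncating the Poisson sample size in Step I has negligible effect in each application.

### B.1 Upper bound in Theorem 1

**Lemma B.1.** *Let $\rho\in\mathcal F$, $\nu\le n$, $R\le\log_2n$ and $X\sim\Pi_{\nu\rho}$. Put $\nu_j=2^{1-j}\nu$. Suppose that $h_R\le c$ and $\nu_jh_j^d\ge C_1b^2\ell$ for all $j$, where $C_1$ is a large constant. Up to a negligible term,*
$$\mathrm{TV}\big(\mathrm{Law}(Y),\Pi_{(1-2^{-R})\nu\rho}\big)\le C\sqrt\nu\sum_{j=1}^R2^{-j}h_j^s+C\ell\sum_{j\ge2:\,h_j>h_{j-1}}h_j^{s-d/2}.$$

*Proof.* On each cell of partition $j$, the normalized restriction of $\rho$ is $Ch_j^s$-regular. Let $\rho_j$ be its cellwise moment projection, with the same cell masses as $\rho$. Lemma A.3(a) gives $\|\rho_j-\rho\|_\infty\le Ch_j^s$. By nesting, $\rho_{j+1}$ is also the moment projection of $\rho_j$ on partition $j+1$.

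First replace $X$ by $X_1\sim\Pi_{\nu\rho_1}$. Since $\mathsf H^2(\Pi_\Lambda,\Pi_{\Lambda'})\le\int(\sqrt\Lambda-\sqrt{\Lambda'})^2$, this costs $C\sqrt\nu h_1^s$.

Suppose inductively that the noiseless residual at the start of round $j$ is $T^j(X_j)$, where $X_j\sim\Pi_{\nu_j\rho_j}$ is independent of the earlier outputs. By Lemma A.3(b), we may replace the decoder by ideal thinning at negligible cost. Then $Y_j\sim\Pi_{\nu_{j+1}\rho_j}$, and the new residual is $T^j(X')$ for an independent copy $X'$ of $Y_j$.

Later rounds depend on this residual only through $T^{j+1}(X')$. If the partition is unchanged, put $X_{j+1}=X'$. Otherwise, apply Lemma A.3(d) in each cell. It lets us replace $T^{j+1}(X')$ by $T^{j+1}(X_{j+1})$, with $X_{j+1}\sim\Pi_{\nu_{j+1}\rho_{j+1}}$. The cost is $C\ell h_{j+1}^{s-d/2}$ plus a negligible term.

After all replacements, $Y$ is Poisson with intensity $\nu\sum_j2^{-j}\rho_j$. Its Hellinger distance from the target process is at most $C\sqrt\nu\sum_j2^{-j}h_j^s$. ∎

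We now prove the upper bound. We may assume $J\ge C\ell$, since otherwise the bound is trivial.

*Case $m\ge n/100$.* Here $J\asymp n\alpha^2$. Take $\nu=(1-\eta/4)n$ and a constant $R$ with $2^{-R}\le\eta/4$. Use the same partition in every round, with $h^d\asymp\ell/J$ large enough for Lemma B.1. The target process has mean size at least $(1-\eta/2)n$. Extraction therefore gives error at most $C\sqrt n\,h^s$.

*Case $m<n/100$.* Subsample $n'=\lceil\max\{100m,n\alpha\}\rceil$ records, and use the budget $\alpha'=n\alpha/(2n')$. This gives $(\alpha,0)$-DP, and $n'\alpha'^2\asymp J$.

Run one round with $\nu=n'/2$ and $h^d\asymp\ell/J$. Choose the constant in $h$ so that each cell has mean count $\lambda\asymp\ell/\alpha'^2$ and the error in Lemma A.3(b) is negligible.

Put $m'=2m+8\ell$ and $q=m'/\nu\le1/2$. Keep each decoded point with probability $2q$. After replacing the decoder by ideal thinning, Lemma A.3(c) bounds the squared Hellinger distance from $\Pi_{m'\rho}$ by
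$$Ch^{2s}\min\{n',\,m'\ell/\alpha'^2\}\le Cm\ell^2h^{2s}.$$
The inequality holds because either $n'\le Cm$ or $\alpha'\ge c$. Extraction fails with probability at most $e^{-\ell}$. The error is thus at most $C\ell\sqrt m\,h^s$. ∎

### B.2 Lower bound in Theorem 1

Let $\rho_0$ be a density whose law is preserved by an involution $\iota$. Let $\psi_1,\dots,\psi_k$ have disjoint supports $B_1,\dots,B_k$. Suppose that, for some $w\le1$ and $c_0>0$,
$$|\psi_i|\le1,\qquad\psi_i\circ\iota=-\psi_i,\qquad\rho_0(B_i)\le\frac wk,\qquad\int\psi_i^2\rho_0\ge\frac{c_0w}k.$$
For $0<a\le1$ and $\vartheta\in[-1,1]^k$, define
$$\rho_\vartheta=\mathcal N_\vartheta^{-1}\rho_0\exp\Big(a\sum_i\vartheta_i\psi_i\Big).\tag{9}$$
By symmetry, $1\le\mathcal N_\vartheta\le1+a^2w$.

**Lemma B.2.** *Suppose that $ma^2w\le1$, $k\ge C_2wJ$ and $\beta\le c/n$. Every $(\alpha,\beta)$-DP sampler has error at least $ca\min\{mw,\sqrt{mw}\}$ over the family (9). The constants depend only on $c_0$.*

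*Proof.* Let $\varepsilon$ be the error, and let $\mathbb Q_\vartheta$ be the output law under $\rho_\vartheta$. Put
$$\sigma=\max\{1,\sqrt{mw}\},\qquad u=\min\{1,mw\},\qquad G=\min\{mw,\sqrt{kmw}\}/\sigma.$$
The claimed bound is $ca\sigma u$, and $a\sigma\le1$. We may therefore assume $\varepsilon\le u$.

For a sample $y$ of size $m$, let $Z_i=\sigma^{-1}\sum_j\psi_i(y_j)$. Let $\mathcal E=\{\|Z\|_1\le C_3G/u\}$, with $C_3$ a large constant. We use the test function
$$\Psi_\vartheta(y)=\mathrm{clip}_{[-1,1]}(\langle\vartheta,Z\rangle)\,\mathbf 1_{\mathcal E},$$
and we draw $\vartheta$ uniformly from $[-1,1]^k$.

*Real data.* First let $y\sim\rho_0^{\otimes m}$ be independent of $\vartheta$, and put $S=\langle\vartheta,Z\rangle$. Direct computation gives
$$\mathbb ES^2\ge c_0u/3,\qquad\mathbb ES^4\le4u,\qquad\mathbb E\|Z\|_1\le G.$$
Thus $\mathbb P(\mathcal E^c)\le u/C_3$ and $\mathbb ES^2\mathbf 1_{\mathcal E^c}\le2u/\sqrt{C_3}$. For $H\ge1$, we have $\min\{S^2,|S|\}\ge S^2/H-S^4/H^3$. Taking $C_3$ and $H$ large gives $\mathbb E[\min\{S^2,|S|\}\mathbf 1_{\mathcal E}]\ge cu$.

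The likelihood ratio of $\rho_\vartheta^{\otimes m}$ to $\rho_0^{\otimes m}$ is $\mathcal N_\vartheta^{-m}e^{a\sigma S}$, and $\mathcal N_\vartheta^m\le e$. Applying $\iota$ to every point reverses $S$ and preserves $\mathcal E$. Therefore
$$\mathbb E\int\Psi_\vartheta\,d\rho_\vartheta^{\otimes m}\ge e^{-1}\,\mathbb E\big[\mathrm{clip}(S)\sinh(a\sigma S)\mathbf 1_{\mathcal E}\big]\ge ca\sigma u.\tag{10}$$

*Private data.* For a bounded function $D$ of the output, privacy gives
$$\big|\mathbb E_\vartheta[D\mid X_j=x]-\mathbb Q_\vartheta D\big|\le2\alpha\,\mathbb Q_\vartheta|D|+2\beta\|D\|_\infty.$$
The derivative $\partial_{\vartheta_i}\rho_\vartheta$ has integral zero and $L^1$ norm at most $Caw/k$. Differentiating the $n$ factors of the data law gives
$$|\partial_{\vartheta_i}\mathbb Q_\vartheta D|\le\frac{Cnaw}k\big(\alpha\,\mathbb Q_\vartheta|D|+\beta\|D\|_\infty\big).\tag{11}$$

Let $\vartheta'$ be an independent copy of $\vartheta$. Put $\vartheta^{(i)}=(\vartheta_{\le i},\varthe'_{>i})$ and $D_i=\Psi_{\vartheta^{(i)}}-\Psi_{\vartheta^{(i-1)}}$. Since $\Psi$ is odd in its parameter, $\mathbb E\,\mathbb Q_\vartheta\Psi_{\vartheta'}=0$. Hence $\mathbb E\,\mathbb Q_\vartheta\Psi_\vartheta=\sum_i\mathbb E\,\mathbb Q_\vartheta D_i$.

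Exchanging $\vartheta_i$ and $\vartheta_i'$ reverses the sign of $D_i$. Thus $\mathbb E\,\mathbb Q_\vartheta D_i=\frac12\mathbb E(\mathbb Q_\vartheta-\mathbb Q_{\tilde\vartheta})D_i$, where $\tilde\vartheta$ is $\vartheta$ with coordinate $i$ replaced by $\vartheta_i'$. Integrate (11) over that coordinate, and use $|D_i|\le2\min\{1,|Z_i|\mathbf 1_{\mathcal E}\}$. Summing over $i$ gives
$$\mathbb E\,\mathbb Q_\vartheta\Psi_\vartheta\le Cnaw\Big(\frac\alpha k\,\mathbb E\,\mathbb Q_\vartheta(\|Z\|_1\mathbf 1_{\mathcal E})+\beta\Big).$$

We have $\mathbb Q_\vartheta(Z\ne0)\le\min\{1,e\,mw+\varepsilon\}\le4u$, so $\mathbb Q_\vartheta(\|Z\|_1\mathbf 1_{\mathcal E})\le4C_3G$. Since $\sigma u=mw/\sigma$ and $\sigma\le m$, it follows that
$$\mathbb E\,\mathbb Q_\vartheta\Psi_\vartheta\le Ca\sigma u\Big(\min\Big\{\frac{n\alpha w}k,\sqrt{\frac{n^2\alpha^2w}{mk}}\Big\}+n\beta\Big).$$
For large $C_2$ and small $n\beta$, this is at most half of the bound in (10). The two expectations differ by at most $2\varepsilon$, which proves the lemma. ∎

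For the class $\mathcal F$, take $\rho_0=1$ and $w=1$, and divide the cube into $k=h^{-d}$ cells. Fix a smooth function $\psi$, supported in the interior of $Q$, with $\|\psi\|_\infty=1$. Require it to be odd under $x_1\mapsto1-x_1$ and nonnegative where $x_1\le1/2$. Let $\psi_i$ be its copy in cell $i$, and let $\iota$ reflect each cell. We call the resulting family (9) the *cube family*. It lies in $\mathcal F$ when $a\le ch^s$.

Choose $k\asymp\max\{1,J\}$ with $k\ge C_2J$, and take $a=\min\{ch^s,m^{-1/2}\}$. Lemma B.2 gives the lower bound. ∎

### B.3 Proof of Theorem 2

Here $J=n\alpha^2$, and $n^{1-2\kappa}=\max\{n^{d/(2s)},k_*^{3/2}\}$.

**Upper bound.** We may assume $J\ge\ell^Ck_*^{3/2}$. Take $\nu=n-\ell\sqrt n$ and $b=2p\log_2(n)/\alpha$. Let $h_j$ be the smallest power of two satisfying $\nu_jh_j^d\ge C_1b^2\ell$. Stop at the first $R$ with $h_R^{-d}\le k_*$. Then
$$h_j^{-d}\asymp2^{-j}J/\ell^3,\qquad h_R^{-d}\asymp k_*,\qquad2^{-R}\asymp\ell^3k_*/J.$$
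In particular, $R\le\log_2n$, so the release is $(\alpha,0)$-DP.

The terms $2^{-j}h_j^s$ are geometric up to constants, so their maximum is comparable to the first or last term. Also, $\sqrt n\,k_*^{-s/d}=\sqrt{k_*}$. Since $s>d/2$, the error in Lemma B.1 is
$$\widetilde O\big(\sqrt n\,J^{-s/d}+k_*^{3/2}/J+k_*^{1/2-s/d}\big).$$

Put $r=\lceil2^{-R}n+2\ell\sqrt n\rceil\le n/4$, and extract $n-r$ records. Up to the error just displayed, they are independent draws from $\rho$.

Use the first $\lfloor n/2\rfloor$ of them to form the piecewise polynomial projection estimator on about $k_*$ cells. Its integrated variance is $O(k_*/n)$, and its squared bias is $O(k_*^{-2s/d})=O(k_*/n)$. Project it in $L^2$ onto the set of probability densities. Since $\rho\ge e^{-L}$, the result $\hat\rho$ satisfies $\mathbb E\chi^2(\hat\rho\|\rho)\le Ck_*/n$.

Insert $r$ draws from $\hat\rho$ among the other extracted records, and output all $n$ records. Conditioning on the first half and applying Lemma A.4 bounds the additional error by
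$$Cr\sqrt{k_*}/n=\widetilde O\big(k_*^{3/2}/J+k_*^{-s/d}\big).$$
This proves (i).

**Lower bound.** If $J\le n^{d/(2s)}$, Theorem 1 gives a constant lower bound. This covers every $\alpha\le1$ when $s\le d/2$. It remains to treat $n^{d/(2s)}<J\le c^2k_*^{3/2}$.

Use the cube family with $a=\sqrt{k/n}$ and $k\asymp k_*$, taking $k/k_*$ small enough that $a\le ch^s$. Then $k/J\to0$. Draw $\vartheta$ uniformly from $\{\pm1\}^k$, and let $Y=\mathcal M(X)$.

By reflection symmetry, $\mathcal N_\vartheta$ does not depend on $\vartheta$. The posterior coordinates are therefore independent, with means
$$\hat\vartheta_i(X)=\tanh S_i(X),\qquad S_i(x)=a\sum_j\psi_i(x_j).\tag{12}$$
We compare the loss $V(x)=|\vartheta-\hat\vartheta(x)|^2$ on real and synthetic data. Put $U=\hat\vartheta(X)-\hat\vartheta(Y)$.

*Step 1: The real loss is concentrated.* Changing one record changes $V$ by at most $Ca$. The Efron–Stein inequality gives $\mathrm{Var}(V(X)\mid\vartheta)\le Cna^2=Ck$. By reflection symmetry, the conditional mean $\bar V$ does not depend on $\vartheta$.

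*Step 2: Privacy makes $U$ large.* Fix $\vartheta$ and $i$, and let $r=\lceil1/\alpha\rceil$. Form $X'$ by replacing $r$ random records of $X$ with draws from $\rho_\vartheta$ conditioned on $\{\psi_i\ge1/2\}$. This conditional law has $\chi^2$ divergence $O(k)$ from $\rho_\vartheta$. By Lemma A.4, the laws of $X$ and $X'$ are within $C\sqrt{k/J}=o(1)$.

The sum of $|\psi_i|$ over the removed records has mean $O(r/k)$. Thus, with probability $1-o(1)$,
$$ar/4\le S_i(X')-S_i(X)\le2ar=o(1).$$
The mean and variance of $S_i(X)$ are both $O(a^2n/k)=O(1)$. Hence there is $\delta_*\asymp ar$ such that $\hat\vartheta_i(X')-\hat\vartheta_i(X)>2\delta_*$ with probability at least $0.99$.

Let $q=\mathbb P(|U_i|>\delta_*\mid\vartheta)$. Since $X'$ has almost the same law as $X$, we have $|\hat\vartheta_i(\mathcal M(X'))-\hat\vartheta_i(X')|\le\delta_*$ with probability at least $1-q-o(1)$. Therefore
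$$0.98-q\le\mathbb P\big(|\hat\vartheta_i(\mathcal M(X'))-\hat\vartheta_i(X)|>\delta_*\big)\le e^2q+re^2\beta.$$
The second inequality is group privacy, applied conditionally on $(X,X')$. Since $r\le2\sqrt n$, its last term is $o(1)$, and so $q\ge1/10$.

It follows that, with probability at least $1/20$, at least $k/20$ coordinates satisfy $|U_i|>\delta_*$. On this event, $|U|^2\ge c'k^2/J$ for a constant $c'>0$.

*Step 3: A test.* We have
$$V(Y)=V(X)+2\langle\vartheta-\hat\vartheta(X),U\rangle+|U|^2.$$
Given $(X,Y)$, the middle term is centered and has variance at most $4|U|^2\le16k$. For a large constant $C_4$, this term and $V(X)-\bar V$ each exceed $C_4\sqrt k$ in absolute value with probability at most $1/200$.

When $J\le c^2k_*^{3/2}$ with $c$ small, we have $c'k^2/J>3C_4\sqrt k$. The event $\{V>\bar V+C_4\sqrt k\}$ then has probability at least $0.04$ for synthetic data and at most $0.005$ for real data. The error is thus at least $0.035$. ∎

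### B.4 Proof of Theorem 3

Write $n_\alpha=n\alpha$.

**Upper bound.** We may assume $n_\alpha\ge C\ell m$. Subsample $n'=\lceil n_\alpha\rceil$ records, and use the budget $\alpha'=1/4$.

Outside a cube of side $C\sqrt\ell$, the distribution has mass at most $e^{-\ell}$. Gao et al. (2026, Appendix B) show that $|\nabla\log\rho(x)|\le C(1+|x|)$ on $\mathcal P$. Tile the cube with $O(\ell^d)$ blocks of side $c/\sqrt\ell$, so that $\log\rho$ oscillates by at most $\delta_1/2$ on each block. Let $w_B$ be the mass of block $B$.

Use half of the subsample to release Laplace-noised block frequencies $\hat w_B$. Except with negligible probability, $|\hat w_B-w_B|\le w_B/4+C\ell/n_\alpha$ for all $B$.

Call $B$ *heavy* if $\hat w_B\ge C_5\ell/n_\alpha$, for a large constant $C_5$. Then heavy blocks have $\hat w_B\asymp w_B$, and the total mass outside them is $\widetilde O(1/n_\alpha)$. Split each heavy block into $\lfloor(n_\alpha\hat w_B/(C_5\ell))^{1/d}\rfloor^d$ equal cells. Their side satisfies $h_B\le C(\ell/(n_\alpha w_B))^{1/d}$.

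Run one round on these cells, using the other half of the subsample and $\nu=n'/4$. The two releases use disjoint records, so the whole procedure is $(\alpha,0)$-DP. Each cell has mean count comparable to $C_5\ell$, which makes the error in Lemma A.3(b) negligible.

Thin as in Appendix B.1, with $m'=2m+8\ell$, and compare the result with $\Pi_{m'\rho}$. Omitting all points outside heavy blocks costs $\widetilde O(m/n_\alpha)$. By the two bounds in Lemma A.3(c), a heavy block costs
$$\widetilde O\big((n_\alpha w_B)^{-s/d}\min\{\sqrt{mw_B},\,mw_B\}\big).$$
On $[1/n_\alpha,1]$, this expression is a power of $w_B$ on each side of $1/m$. It is therefore maximized at $1$, $1/m$ or $1/n_\alpha$. These values give the three terms in the theorem. Summing over the $O(\ell^d)$ blocks and extracting $m$ records proves the bound.

**Lower bound.** Let $\rho_0$ be the centered Gaussian density with covariance $2I/L$, and let $\iota(x)=-x$. Let $B$ be a cube of side $r=(\log n)^{-1/2}$ centered at $(x_0,0,\dots,0)$, where $2\le x_0\le C\sqrt{\log n}$. The density $\rho_0$ varies by a constant factor on $B$. By moving $x_0$, we can make $w=2r^d\sup_B\rho_0$ equal to $cr^dw'$ for any $w'\in[1/n,1]$.

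Split $B$ into $k\asymp\max\{1,wn_\alpha\}$ cells of side $h=rk^{-1/d}$, with $k\ge C_2wn_\alpha$. Let $\psi_i$ be the copy of $\psi$ on cell $i$, extended to be odd under $\iota$. Take $a=\min\{ch^s,(mw)^{-1/2}\}$.

We check that the family (9) lies in $\mathcal P$ when $c$ is small. The Gaussian score is $L/2$-Lipschitz, and the perturbation of the score has $\gamma$-Hölder constant at most $Cah^{-s}\le L/2$. The mean has norm at most $Ca\le M$. The Holley–Stroock lemma says that a log-density perturbation of oscillation $2a$ multiplies the log-Sobolev constant by at most $e^{2a}$. Herbst's argument then gives the sub-Gaussian variance proxy $2e^{2a}/L\le\xi^2$ (Bakry et al., 2014, Chapter 5).

Since $J\le n_\alpha$, Lemma B.2 applies. Up to logarithmic factors, it gives the lower bound
$$\min\big\{1,\ \max\{1,n_\alpha w'\}^{-s/d}\min\{mw',\sqrt{mw'}\}\big\}.$$
Taking $w'=1$, $1/m$ and $1/n_\alpha$ completes the proof. ∎

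## Appendix C. Proofs for diffusion models

### C.1 Proof of Theorem 4

Perform Step I with $R=1$, $\nu=n/2$ and $k$ cells. On a cell with released statistic $z$, define, in cell coordinates,
$$\tilde\rho=\frac k\nu\,\phi^\top\Big(\int_Q\phi\phi^\top\Big)^{-1}z.$$
Let $\hat\rho=\tilde\rho/\int\tilde\rho$ if $e^{-L}/2\le\tilde\rho\le2e^L$ everywhere. Otherwise, let $\hat\rho$ be uniform.

For Poisson input, the cells are independent. The mean of $\tilde\rho$ is the cellwise polynomial projection of $\rho$, which is uniformly within $Ck^{-s/d}$ of $\rho$. On each cell, except with probability $Ce^{-\ell}$,
$$\|\tilde\rho-\mathbb E\tilde\rho\|_\infty\le\epsilon:=C\Big(\sqrt{\frac{k\ell}n}+\frac{k\ell}{n\alpha}\Big).$$
Condition on all these events, at negligible cost. The cells remain independent, and the assumed range of $k$ ensures that $\hat\rho\propto\tilde\rho$. By Cauchy–Schwarz, the conditional mean $\bar\rho$ differs from $\mathbb E\tilde\rho$ by $O(e^{-\ell/2})$.

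Put $m'=C(m+\ell)$. Up to negligible error, $m$ conditionally independent draws from $\hat\rho$ have the same law as an extraction from the mixture $\mathbb E\,\Pi_{m'\tilde\rho}$. For an independent copy $\tilde\rho'$ of $\tilde\rho$,
$$1+\chi^2\big(\mathbb E\,\Pi_{m'\tilde\rho}\,\big\|\,\Pi_{m'\bar\rho}\big)=\mathbb E\exp\Big(m'\int\frac{(\tilde\rho-\bar\rho)(\tilde\rho'-\bar\rho)}{\bar\rho}\Big)\le\exp\big(Cm'^2\epsilon^4/k\big).$$
The inequality is Hoeffding's lemma, applied to $k$ independent centered terms bounded by $Cm'\epsilon^2/k$.

The mixture is thus within $Cm'\epsilon^2/\sqrt k$ of $\Pi_{m'\bar\rho}$ in total variation. That process is within $C\sqrt{m'}k^{-s/d}$ of $\Pi_{m'\rho}$, up to a negligible term. This proves the stated bound for exact draws from $\hat\rho$.

Finally, run the DDPM with the exact scores of $\hat\rho$, as Gao et al. do for their estimator. These scores are post-processings of the release. The density $\hat\rho$ is bounded and piecewise polynomial, so its bounded-variation norm is $O(k^{1/d})$. Early stopping therefore costs $O(k^{1/d}\sqrt\tau)$ in total variation.

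Take $H=C\log n$, and let $\tau$ and $\delta_0$ be sufficiently small inverse powers of $n$. By (2) and Pinsker's inequality, the combined error of $m\le n$ runs is negligible. ∎

### C.2 Proof of Theorem 5

By discarding outputs, we may assume $m=\lceil n^{4s/(4s+d)}\log^2n\rceil$. By projecting each output onto the cube, we may assume that $\hat\rho$ is supported there. Suppose that the error is below $1/100$.

Use the cube family with $\vartheta$ uniform on $\{\pm1\}^k$. Take $a=C_6/\sqrt m$ for a large constant $C_6$, and $k\asymp m^{d/(2s)}$ small enough that the family lies in $\mathcal F$. Then
$$m\sqrt k\ge cn\log^2n.\tag{13}$$
Split each cell into two halves along its first coordinate. For a distribution $q$, let $v_i(q)$ be the mass of the left half of cell $i$ minus that of the right half. The number $\bar a=\langle\vartheta,v(\rho_\vartheta)\rangle$ does not depend on $\vartheta$, and $\bar a\asymp a$.

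*The model must correlate with $\vartheta$.* For $m$ independent draws from any $q$, the empirical value of $\langle\vartheta,v(q)\rangle$ has variance at most $1/m$. For large $C_6$, it is within $\bar a/4$ of its mean with probability at least $0.99$. Apply this both to real data and, conditionally on $\hat\rho$, to the outputs. The assumed error bound gives
$$\mathbb P\big(\langle\vartheta,v(\hat\rho)\rangle\ge\bar a/2\big)\ge0.97.\tag{14}$$

*The model must be nearly uniform on the half-cells.* For any fixed error probability, $O(\sqrt k/\epsilon^2)$ independent samples suffice to distinguish the uniform law on $2k$ bins from every law at $\ell_1$ distance at least $\epsilon$ (Paninski, 2008; Valiant and Valiant, 2017). Apply such a test with $\epsilon^2=C\sqrt k/m$. This tends to zero polynomially because $s>d/4$.

The $\chi^2$ divergence of $\rho_\vartheta^{\otimes m}$ from the uniform law is at most $e^{Cma^2}=O(1)$. If the test's error probability is a small enough constant, Cauchy–Schwarz shows that real data pass with probability at least $0.99$. The outputs then pass with probability at least $0.98$. Since they are conditionally independent draws from $\hat\rho$,
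$$\mathbb P\big(\|v(\hat\rho)\|_1\le\epsilon\big)\ge0.97.\tag{15}$$

*These requirements conflict.* Given $(X,\hat\rho)$, the signs $\vartheta_i$ are independent with the means in (12). Couple them with independent uniform signs $\vartheta_i'$ so that $\mathbb E[\,|\vartheta_i-\vartheta_i'|\mid X,\hat\rho\,]\le|S_i(X)|$. The variable $\langle\vartheta',v(\hat\rho)\rangle$ is conditionally symmetric. On the event in (15), Markov's inequality therefore gives
$$\mathbb P\big(\langle\vartheta,v(\hat\rho)\rangle\ge\bar a/2\ \big|\ X,\hat\rho\big)\le\frac12+\frac{2\epsilon\max_i|S_i(X)|}{\bar a}.$$
By Bernstein's inequality and a union bound, with probability $1-o(1)$,
$$\frac{\epsilon\max_i|S_i(X)|}{a}\le C\epsilon\Big(\sqrt{\frac{n\log n}k}+\log n+\frac{an}k\Big).$$
The first and third terms on the right tend to zero by (13). The second does so because $\epsilon$ decays polynomially. The probability in (14) is thus at most $0.53+o(1)$, a contradiction. ∎
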